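\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\db}{\bar d}
\newcommand{\gb}{\bar\gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{Vol}

\begin{document}

\title{Exact local graph clustering at high conductance\\ with an adversarial outside}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local clustering method receives one node of a small cluster in a very large graph, and should return the cluster in time independent of the size of the graph. Existing guarantees that assume nothing about the rest of the graph give accurate recovery only when most edges of the cluster stay inside it. We show that a polynomially small fraction is enough. We work in the local random model of Ha, Fountoulakis and Mahoney, and let an adversary build the outside graph after seeing the cluster. First, if the average degree is $\db$ and at least $C\db^{2/3}$ of it is internal, then a local algorithm started from any seed outputs a list containing the cluster exactly. This holds down to logarithmic internal degree. It follows from a deterministic theorem that lists all expander clusters through a node, under spectral conditions that are jointly optimal up to constants. Second, for polynomial degrees we obtain exact recovery down to the log-density threshold. For clusters of size at most $\sqrt n$, this is the conjectured computational limit even without an adversary. Finally, for clusters no larger than their degree in a huge graph, we identify the density condition $p^2k\gtrsim 1$ of the original analysis as the computational threshold, in the sense of low-degree polynomials.
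\end{abstract}

\noindent\textbf{Keywords:} local graph clustering, seed expansion, semi-random models, expanders, semidefinite programming.

\section{Introduction}

Small communities in large networks often send more edges out than they keep in. A diffusion started in such a community loses most of its mass at every step, and conductance does not distinguish the community from the sets around it. What does distinguish it is that its internal edges mix quickly, while its external edges scatter. It is natural to ask when this is enough to recover the community from one of its nodes, without exploring or modeling the rest of the graph.

Ha, Fountoulakis and Mahoney (2021) introduced a model for this question. A target cluster $K$ has $k$ of the $n$ nodes. Pairs inside $K$ are edges with probability $p$, pairs leaving $K$ are edges with probability $q$, and the graph outside $K$ is arbitrary. Write
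\[
\db=p(k-1)+q(n-k),\qquad \gb=p(k-1)/\db ,
\]
so that the conductance of $K$ is about $1-\gb$. Assuming $p^2k\gtrsim\log k$, they proved that the support of $\ell_1$-regularized PageRank contains $K$ and has volume $O(\gb^{-2})\vol(K)$. Their argument uses only the edges touching $K$. It therefore holds even if the outside is chosen by an adversary who has seen those edges.

In this paper, we ask how small $p$ and $\gb$ can be if $K$ is to be recovered \emph{exactly} against such an adversary, in time independent of $n$. The adversary can attach other clusters to the seed, so the output is a list. We prove three results.
\begin{itemize}
\item For $n\ge k\db$, recovery is possible as soon as $pk\ge C\log k$ and $\gb\ge C\db^{-1/3}$ (Theorem~\ref{thm:sparse}). The cluster may thus be barely dense enough to be connected, with conductance tending to one.
\item For polynomial degrees and $q\ge1/k$, recovery is possible whenever $p$ is polynomially larger than $q^{\log k/\log n}$ (Theorem~\ref{thm:ld}). For $k\le\sqrt n$, this matches the conjectured threshold for an Erd\H{o}s--R\'enyi outside.
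\item If $k$ is at most the external degree and $n\gg(k\db)^2$, recovery is easy for $p^2k\ge C\log k$. For $p^2k\le k^{-\eta}$, an adversary can hide the cluster from low-degree polynomials (Theorem~\ref{thm:density}).
\end{itemize}
The first two results follow from deterministic statements about arbitrary graphs. The main one, Theorem~\ref{thm:main}, compares the fraction of edges that stay in the cluster with its \emph{second eigenvalue}. Classical guarantees compare the fraction that leave with its \emph{spectral gap}. The new condition can hold at conductance arbitrarily close to one.

\subsection{Literature review}

Local clustering began with the truncated random walks of Spielman and Teng (2013) and the approximate PageRank method of Andersen et al.\ (2006), whose variational form is due to Fountoulakis et al.\ (2019). Zhu et al.\ (2013) and Wang et al.\ (2017) obtain stronger guarantees for clusters whose internal connectivity exceeds their conductance. A recent preprint (arXiv:2612.37239) treats expanders of small constant outer conductance in arbitrary surroundings. Other recent work accelerates the PageRank computation (Wei and Yang, 2026; Li et al., 2026), or uses noisy node labels to reduce false positives (Back de Luca et al., 2023).

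Models with a random planted part and an adversarial remainder go back to Feige and Kilian (2001). Charikar et al.\ (2017) gave an efficient algorithm for a planted dense set, and Steinhardt et al.\ (2018) gave a stronger information-theoretic bound. Planted cliques and independent sets are treated by McKenzie et al.\ (2020), Buhai et al.\ (2023), B{\l}asiok et al.\ (2024), and Guruswami and Wang (2025). These algorithms read the whole graph, and their guarantees require $k\ge\sqrt n$ at least.

We use several known ideas. Analyzing a semidefinite program by modifying its solution on the planted set follows Kolla et al.\ (2011) and McKenzie et al.\ (2020). Passing from correlation along the edges of an expander to global correlation is the argument of Arora et al.\ (2008). Our cleanup uses recursive spectral partitioning (Kannan et al., 2004). The algorithm behind Theorem~\ref{thm:cat} uses the caterpillars of Bhaskara et al.\ (2010), who introduced the log-density threshold. What is new there is a nodewise analysis, which gives exact recovery in an arbitrary ambient graph.

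\subsection{Notation}

The graph $G=(V,E)$ is simple and undirected, with $n$ nodes and adjacency matrix $A$. We write $G[S]$ for an induced subgraph, $E(S)$ for its edges, $e(S,T)$ for the number of edges between disjoint sets, and $N(S)$ for the nodes with a neighbor in $S$. The indicator vector of $S$ is $\ones_S$, and $\norm{\cdot}$ is the Euclidean or operator norm. Algorithms access $G$ through degree and neighbor queries, and a node name occupies one word of memory. The constants $c,C>0$ may change from line to line.

\section{Local graph clustering by a semidefinite program}

This section contains the deterministic results. We define the clusters to be found, introduce a convex program and its properties, and then state what can be computed. Theorems are proved in Appendix~B and lemmas in Appendix~C.

\subsection{Background on expander clusters}

\begin{definition}[\textbf{Expander cluster.}]\label{def:cluster}
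Let $1\le a\le d$, $0<\lambda\le1/2$ and $\delta,\sigma>0$. A set $K$ of $k$ nodes is a \emph{cluster} with parameters $(k,a,d,\lambda,\delta,\sigma)$ if the following hold.
\begin{enumerate}
\item[(C1)] Every node of $K$ has between $a$ and $2a$ neighbors in $K$, and at most $d$ neighbors in $G$.
\item[(C2)] $\norm{A_{K,K}-(\bar a/k)\ones\ones^\top}\le\lambda a$, where $\bar a$ is the average degree of $G[K]$.
\item[(C3)] Every node outside $K$ has at most $\delta a$ neighbors in $K$, and $\norm{A_{K,K^c}}\le\sigma a$.
\end{enumerate}
We write $\gamma=a/d$.
\end{definition}

The definition says nothing about $G[K^c]$, and it allows a fraction $1-\gamma$ of the edges at each node to leave $K$. The squared norm of a nonnegative matrix is at most the product of its largest row sum and largest column sum, so one may always take $\sigma=\sqrt{\delta/\gamma}$. Throughout, the parameters are given to the algorithm.

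Our program looks for a Gram matrix that gives every edge a unit correlation, as cheaply as possible.

\begin{definition}[\textbf{Capped correlation program.}]\label{def:sdp}
For $W\subseteq V$, maximize
\begin{equation}\label{eq:sdp}
F(X)=\sum_{\{u,v\}\in E(W)}\min(X_{uv},1)-\frac a{40}\Big(\tr X+\frac1k\sum_{u,v\in W}X_{uv}\Big)
\end{equation}
over positive semidefinite $X\in\mathbb R^{W\times W}$ with nonnegative entries. We call a feasible $X$ \emph{near-optimal} if $F(X)\ge\max F-ak/40$.
\end{definition}

A near-optimal matrix can be computed in time polynomial in $|W|$ and $k$. The cap in the first sum is what allows high conductance. Without it, a node would spend all its weight on the densest structure next to it. With it, a node can pay for about $1/\gamma$ structures at once, and $K$ is always worth paying for.

\subsection{Properties}

In the next three lemmas, $K$ is a cluster, $U\subseteq V$ and $m\ge1$. The set $W$ consists of the nodes of $U$ that have at most $ma$ neighbors in $U$, and $K'=K\cap W$. The matrix $X$ is near-optimal for $W$, and $X_v$ is its $v$-th column.

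The first lemma bounds the cost incurred by the nodes of the cluster, however large $W$ is.

\begin{lemma}[\textbf{Bounded cost.}]\label{lem:cost}
$\sum_{v\in K'}\big(X_{vv}+\norm{X_v}_1/k\big)\le41mk$.
\end{lemma}

The next lemma shows that the solution correlates the cluster globally.

\begin{lemma}[\textbf{Global correlation.}]\label{lem:corr}
If $|K\setminus W|\le k/10$ and $\lambda m\le1/410$, then $\sum_{u,v\in K'}X_{uv}\ge k^2/20$.
\end{lemma}

Finally, one column of $X$ locates the cluster inside a set whose size does not depend on $|U|$. For $z\in W$, let $U(z)$ consist of the $\lfloor3280m^2k\rfloor$ nodes $v\in U$ with the largest scores $\sum_{u\in W}A_{vu}X_{uz}$. If $U$ has fewer nodes, let $U(z)=U$.

\begin{lemma}[\textbf{Shrinking.}]\label{lem:shrink}
Under the conditions of Lemma~\ref{lem:corr}, some $z\in W$ satisfies
\[
|(K\cap U)\setminus U(z)|\le(3280\lambda m)^2k .
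\]
\end{lemma}

\subsection{Listing the clusters through a seed}

A small set cannot absorb many of the edges leaving $K$. The cluster therefore has lower degree inside $U(z)$ than inside $U$, and Lemma~\ref{lem:shrink} can be applied again with a smaller $m$. This leads to our main theorem.

\begin{theorem}[\textbf{Listing expander clusters.}]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose that
\[
\lambda\le c\gamma,\qquad\delta\le c,\qquad\sigma\le c .
\]
Then a deterministic algorithm, given any node $s$ of any graph, outputs all clusters containing $s$. It makes $O(k^{1+\varepsilon}d\,\gamma^{-1}\log^2k)$ queries, where $\varepsilon=\log(1/\gamma)/\log(1/\lambda)<1$, and it runs in time
\[
(kd)^{O(1+\log(1/\gamma)/\log(1/\sigma))}.
\]
\end{theorem}

The running time is polynomial in $kd$ for every fixed $\gamma$. It is a fixed polynomial for all $\gamma$ when $\sigma\le\sqrt\gamma$, as will be the case in the random model. The hypotheses can be met whenever $\lambda$ and $\delta$ are both at most a small constant times $\gamma$. The next result shows that the number of clusters undergoes a transition at this scale.

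\begin{theorem}[\textbf{Sharpness.}]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] If $\lambda+8\delta\le\gamma/2$, then $G$ has at most $4n/(\gamma k)$ clusters. They can be ranked so that, for every cluster $K$, a uniformly random node of $K$ lies on average in at most $4/\gamma$ clusters ranked at least as high as $K$.
\item[(b)] Let $1/\gamma$ be any fixed prime power. There are arbitrarily large graphs in which every node lies in $n^{\Omega(\log n)}$ clusters with common parameters $k$, $a$, $d=a/\gamma$, $\lambda=2\gamma$, $\delta=\gamma$ and $\sigma=1$, provided $\gamma\le1/4$.
\end{enumerate}
\end{theorem}

By part (b), Theorem~\ref{thm:main} becomes false if the bounds $(c\gamma,c)$ on $(\lambda,\sigma)$ are replaced by $(2\gamma,1)$, because the output itself can have superpolynomial size. Part (a) is tight up to the factor $4$: in the $j$-th Cartesian power of a regular expander, $\gamma=1/j$ and every node lies in $j$ copies of the expander. The ranking in part (a) is global, and we do not claim that it can be computed locally.

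When the cluster is a near-optimal expander of polynomial degree, a combinatorial algorithm can work with $\gamma$ far below $\lambda$.

\begin{theorem}[\textbf{Listing clusters of polynomial degree.}]\label{thm:cat}
Fix $\eta,C_0>0$. Suppose that $\lambda\le C_0/\sqrt a$ and
\begin{equation}\label{eq:ld}
\log(1/\delta)\,\log a\ \ge\ \log(1/\gamma)\,\log(k/a)+\eta\log^2(kd).
\end{equation}
Then a deterministic algorithm, given any node $s$, outputs all clusters containing $s$ in time $(kd)^{O(1)}$. The exponent depends only on $\eta$ and $C_0$.
\end{theorem}

\section{Recovery guarantees in the local random model}

We use the model of Ha et al.\ (2021), with the adversary of Feige and Kilian (2001).

\begin{definition}[\textbf{Local random model with an adversarial outside.}]\label{def:model}
Let $K\subseteq V$ have $k$ nodes, and let $q\le p$. Each pair inside $K$ is made an edge with probability $p$, and each pair with one end in $K$ with probability $q$, all independently. An adversary then sees $K$ and these edges. It may delete any edges between $K$ and $K^c$, and it chooses $G[K^c]$ arbitrarily.
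\end{definition}

We say that an algorithm \emph{list-recovers $K$ locally} if it runs in time polynomial in $k\db$ and the following holds with probability $1-o(1)$ as $k\to\infty$: for every choice of the adversary and every seed $s\in K$, the output is a list of sets that includes $K$.

In Theorems~\ref{thm:sparse} and~\ref{thm:ld}, every other listed set shares at most $4\delta k$ nodes with $K$, for a small $\delta$ (Lemma~\ref{lem:closure}). So $O(\log(k\db)/\log(1/\delta))$ additional random nodes of $K$ single it out with high probability. In Theorem~\ref{thm:ld} this is a constant number.

\subsection{Exact recovery of sparse clusters}

\begin{theorem}[\textbf{Exact recovery at high conductance.}]\label{thm:sparse}
There is an absolute constant $C$ such that $K$ can be list-recovered locally whenever
\[
pk\ge C\log k,\qquad\gb^3\db\ge C,\qquad n\ge Ck/\gb^3 .
\]
If in addition $\gb=\db^{-o(1)}$, the algorithm makes $(k\db)^{1+o(1)}$ queries.
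\end{theorem}

Up to the constant, the first condition is needed for $G[K]$ to be connected. The second says that the internal degree is at least a constant times $\db^{2/3}$. Given the second, the third holds whenever $n\ge k\db$, which is the regime of interest for local methods.

\subsection{Exact recovery down to the log-density threshold}

\begin{theorem}[\textbf{Log-density threshold.}]\label{thm:ld}
The cluster $K$ can be list-recovered locally in each of the following cases.
\begin{enumerate}
\item[(a)] $k=n^\kappa$, $p=n^{-\alpha}$ and $q=n^{-\beta}$, for constants with $0<\beta\le\kappa<1$ and $0\le\alpha<\kappa\beta$.
\item[(b)] $q\le1/k$ and, for a constant $\eta>0$, we have $pk\ge(k\db)^\eta$ and
\[
\frac1{\log(pk)}\le(1-\eta)\Big(\frac1{\log k}+\frac1{\log\db}\Big).
\]
\end{enumerate}
\end{theorem}

For $\kappa\le1/2$ and $\alpha>\kappa\beta$, the problem is conjectured to be hard even when the outside is an independent Erd\H{o}s--R\'enyi graph (Bhaskara et al., 2010). Low-degree lower bounds support this (Dhawan et al., 2023; Fu and Sohn, 2026). Under that conjecture, part (a) is optimal for $\kappa\le1/2$, and neither locality nor the adversary changes the exponent. Part (b) improves on Theorem~\ref{thm:sparse} when $k$ is polynomially smaller than $\db^2$.

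\subsection{The density condition for small clusters}

If $n$ is very large and the outside is empty, then $K$ is simply the $2$-core of the graph. An adversary changes this, and the density condition of Ha et al.\ (2021) reappears as the threshold.

\begin{theorem}[\textbf{Threshold at $p^2k\approx1$.}]\label{thm:density}
Suppose that $n/(k\db)^2\to\infty$.
\begin{enumerate}
\item[(a)] If $p^2k\ge C\log k$, then $K$ can be list-recovered locally, whatever the value of $\gb$.
\item[(b)] Fix $\eta>0$. Suppose that $q(n-k)\ge k$, $pk\ge k^\eta$ and $p^2k\le k^{-\eta}$, and put $n_0=\lceil k^{2+\eta/2}\rceil$. There is a random graph $G_0$ on $n_0$ nodes with two properties. First, any algorithm that list-recovers $K$ locally yields a test that distinguishes $G_0$ from $G_1\sim G(n_0,k/n_0)$ with error $o(1)$, in time polynomial in $k\db$. Second,
\[
\sup_f\frac{(\E f(G_0))^2}{\E f(G_1)^2}=1+o(1),
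\]
where $f$ ranges over nonzero polynomials of degree at most $k^{\eta/10}$ in the edge indicators.
\end{enumerate}
\end{theorem}

Part (b) is evidence of hardness in the usual low-degree sense (Kunisky et al., 2019). It is not a lower bound against all polynomial-time algorithms.

\subsection{Comparison with earlier guarantees}

The guarantee of Ha et al.\ (2021) needs internal degree at least $\sqrt{k\log k}$, and it allows false positives of volume $O(\gb^{-2})\vol(K)$. Their exact recovery theorem takes $k$ and $p$ constant. It also needs a seed without external neighbors and a lower bound on the degrees of the boundary nodes. Theorem~\ref{thm:sparse} needs only logarithmic internal degree, works from every seed, and is exact at conductance $1-C\db^{-1/3}$. On the other hand, PageRank is much faster than our algorithm and returns a single set.

The error bound of Zhu et al.\ (2013) is nontrivial here only when $(1-\gb)\log k$ is small. For $p\ge2q$, the global algorithm of Charikar et al.\ (2017) needs $pk\gtrsim(n/k)^2\log(n/k)$, which cannot hold for $k\ll n^{2/3}$. Our condition reads $pk\gtrsim\gb^{-2}$, and it does not deteriorate as $n$ grows.

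We do not determine the threshold for large clusters. For $k\ge\db$ and $n=k\db$, low-degree algorithms fail when $\gb\ll\db^{-1/2}$, even without an adversary (Schramm and Wein, 2022). For $k\ge\db^2$, the range $\db^{-1/2}\ll\gb\ll\db^{-1/3}$ remains open. Theorem~\ref{thm:sharp} concerns general expanders and does not exclude an improvement for random ones.

\section{Conclusion}

A cluster can be recovered exactly and locally when almost all of its edges leave it, with no assumption on the rest of the graph. It is enough that its external edges scatter and that the fraction of internal edges exceed its second eigenvalue by a constant factor. For small clusters of polynomial degree, the algorithms reach the conjectured computational limits. Two questions remain: whether the exponent $1/3$ in Theorem~\ref{thm:sparse} can be raised to $1/2$, and whether the running time can be brought down to the number of queries.

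\appendix

\section{Auxiliary lemmas}

Throughout this appendix, except in Lemma~\ref{lem:random}, $K$ is a cluster.

\subsection{Closure and localization}

The \emph{closure} of $S$ within a set $U\supseteq S$ is obtained by repeatedly adding any node of $U$ that has more than $\delta a$ neighbors in the current set.

\begin{lemma}[\textbf{Closure.}]\label{lem:closure}
The nontrivial eigenvalues of the random walk on $G[K]$ have absolute value at most $\lambda$, and every $T\subseteq K$ satisfies
\begin{equation}\label{eq:exp}
e(T,K\setminus T)\ge\frac{a\,|T|\,|K\setminus T|}{4k}.
\end{equation}
If $S\subseteq K\subseteq U$ and $|S|>4\delta k$, then the closure of $S$ within $U$ is $K$. Two distinct clusters share at most $4\delta k$ nodes.
\end{lemma}

\begin{lemma}[\textbf{Localization.}]\label{lem:local}
Let $t=\lceil\log(6k)/\log(1/\lambda)\rceil$. Given $s$, one can compute a set $U_0$ of at most $8kt\gamma^{-t}$ nodes, all of degree at most $d$, that contains every cluster through $s$. Computing $U_0$ and reading the adjacency lists of its nodes takes $O(kdt^2\gamma^{-t})$ queries, and time polynomial in this number.
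\end{lemma}

Whether a subset of $U_0$ is a cluster can be checked in polynomial time from these adjacency lists. In Theorems~\ref{thm:main} and~\ref{thm:cat}, it therefore suffices to produce a list of subsets of $U_0$ that includes every cluster through $s$.

\subsection{Separating a cluster from a set of comparable size}

\begin{lemma}[\textbf{Purification.}]\label{lem:pure}
For every constant $B\ge1$ there is $\delta_0>0$ such that the following holds for $\delta<\delta_0$. Suppose that $G[S]$ has maximum degree at most $3a$, that $|S|\le Bk$, and that $|K\setminus S|\le k/160$. Then one can compute in polynomial time a partition of $S$ with a part $S^*\subseteq K$ of size greater than $3k/4$.
\end{lemma}

\subsection{Concentration}

\begin{lemma}[\textbf{The planted set is a cluster.}]\label{lem:random}
In Definition~\ref{def:model}, suppose that $p(k-1)\ge C\log(k\db)$ for a large enough $C$. With probability $1-O(1/k)$, for every choice of the adversary, $K$ is a cluster with
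\[
a=\tfrac23p(k-1),\quad d=2\db,\quad\lambda=\frac{C'}{\sqrt a},\quad\delta=\frac{C'(qk+\log(k\db))}a,\quad\sigma=\frac{q\sqrt{kn}+C'\sqrt{\db}}a ,
\]
where $C'$ is an absolute constant. In particular $\gamma=\gb/3$.
\end{lemma}

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $m_0=3/\gamma$ and $m_{i+1}=\max(3,\sqrt\sigma\,m_i)$. The first index with $m_r=3$ is $r=\lceil2\log(1/\gamma)/\log(1/\sigma)\rceil$. Given a set $U_i$, let $W_i$ consist of its nodes that have at most $m_ia$ neighbors in $U_i$. The algorithm is as follows.
\begin{enumerate}
\item Compute $U_0$ by Lemma~\ref{lem:local}.
\item For $i=0,\dots,r$, compute a near-optimal matrix for $W_i$. Branch over all $z\in W_i$, setting $U_{i+1}=U_i(z)$ with $m=m_i$.
\item On each branch, partition $W_{r+1}$ by Lemma~\ref{lem:pure} with $B=9\cdot3280$. List the closure within $U_0$ of each part.
\end{enumerate}
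We have $\gamma^{-t}\le\gamma^{-1}(6k)^\varepsilon$ and $t=O(\log k)$. This gives the query bound and shows that $|U_0|\le(kd)^{O(1)}$. There are at most $|U_0|^{r+1}$ branches, which gives the time bound.

Fix a cluster $K\ni s$. We show by induction that some branch satisfies
\begin{equation}\label{eq:inv}
|K\setminus U_i|\le k\sum_{j<i}(3280\lambda m_j)^2,\qquad|(K\cap U_i)\setminus W_i|\le174\sqrt\sigma\,k
\end{equation}
for all $0\le i\le r+1$. For $\sigma\le1/4$ we have $\sum_{j\le r}m_j^2\le\frac43m_0^2+9\le27/\gamma^2$. Hence, for small $c$, both right-hand sides are at most $k/320$, and \eqref{eq:inv} implies $|K\setminus W_i|\le k/160$. Also $\lambda m_i\le3c\le1/410$.

For $i=0$, we have $K\subseteq U_0=W_0$. If \eqref{eq:inv} holds at $i\le r$, then Lemma~\ref{lem:shrink} supplies a choice of $z$ that gives the first inequality at $i+1$. By (C3),
\[
e(K,U_{i+1}\setminus K)\le\sigma a\sqrt{k\cdot3280m_i^2k}\le58\sigma m_iak .
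\]
By (C1), a node of $(K\cap U_{i+1})\setminus W_{i+1}$ has more than
\[
(m_{i+1}-2)a\ge m_{i+1}a/3\ge\sqrt\sigma\,m_ia/3
\]
neighbors in $U_{i+1}\setminus K$. So there are at most $174\sqrt\sigma\,k$ such nodes, which completes the induction.

On this branch, $G[W_{r+1}]$ has maximum degree at most $3a$ and at most $9\cdot3280k$ nodes, and it misses at most $k/160$ nodes of $K$. For small $c$, Lemma~\ref{lem:pure} gives a part $S^*\subseteq K$ with $|S^*|>3k/4>4\delta k$. By Lemma~\ref{lem:closure}, its closure is $K$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

(a) Take any family of $M$ distinct clusters. Let $\mu_v$ and $\mu_e$ count the members containing the node $v$ and the edge $e$. If $\mu_v>0$, then $v$ has degree at most $d$ and $\sum_{e\ni v}\mu_e\ge a\mu_v$. By Cauchy--Schwarz,
\[
\gamma a\sum_v\mu_v^2\le\sum_v\sum_{e\ni v}\mu_e^2=\sum_{K_1,K_2}\ones_{K_1\cap K_2}^\top A\ones_{K_1\cap K_2}.
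\]
A term with $K_1=K_2$ is at most $2ak$. Otherwise $T=K_1\cap K_2$ has at most $4\delta k$ nodes, and (C2) bounds the term by $2a|T|^2/k+\lambda a|T|\le(8\delta+\lambda)a|T|$. Since $\sum_{K_1,K_2}|K_1\cap K_2|=\sum_v\mu_v^2$, we obtain
\[
\sum_v\mu_v^2\le4Mk/\gamma .
\]
The left side is at least $(Mk)^2/n$, which bounds $M$. It also equals $\sum_K\sum_{v\in K}\mu_v$, so some member $K$ has average multiplicity at most $4/\gamma$. Rank that member last, remove it, and repeat.

(b) The construction resembles the agreement tests of Raz and Safra (1997). Let $\mathbb F$ be the field with $f=1/\gamma$ elements, and let $\ell\ge4$. A \emph{plane} is a $2$-dimensional subspace of $\mathbb F^\ell$. A \emph{pencil} is a pair $R\subset T$ of subspaces of dimensions $1$ and $3$, and it contains the $f+1$ planes between them. Two distinct pencils share at most one plane. Every plane lies in $\nu=(f+1)(f^{\ell-2}-1)/(f-1)$ pencils. The space $R\wedge T\subseteq\Lambda^2\mathbb F^\ell$ has dimension two, and its one-dimensional subspaces are the spaces $\Lambda^2P$ for the planes $P$ of the pencil.

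A node is a pencil together with a linear functional on $R\wedge T$. Two nodes are adjacent if their pencils are distinct and share a plane $P$, and their functionals agree on $\Lambda^2P$. Each linear functional $\omega$ on $\Lambda^2\mathbb F^\ell$ defines a set $K_\omega$, consisting of its restrictions to all pencils. These sets are distinct. Every node lies in $f^{\ell(\ell-1)/2-2}$ of them, while $n\le f^{3\ell+2}$.

Each $K_\omega$ induces a regular graph of degree $a=(f+1)(\nu-1)$, and $G$ is regular of degree $d=fa$. At a node outside $K_\omega$, the functional agrees with $\omega$ on exactly one one-dimensional subspace. Such a node has $\nu-1\le\gamma a$ neighbors in $K_\omega$. So (C3) holds with $\delta=\gamma$ and $\sigma=1$.

For (C2), let $H$ be the pencil--plane incidence matrix. Then $HH^\top=(f+1)I+A_{K_\omega,K_\omega}$. Also $H^\top H=\nu I+A'$, where $A'$ is the adjacency matrix of the Grassmann graph on planes. The eigenvalues of $A'$ are $f\nu$, which is simple, together with $f^2(f^{\ell-3}-1)/(f-1)-1\le\nu$ and $-(f+1)$ (Brouwer et al., 1989, Section 9.3). Hence the nontrivial eigenvalues of $A_{K_\omega,K_\omega}$ lie in $[-(f+1),\,2\nu-(f+1)]$. Their absolute values are at most $2a/(f+1)\le2\gamma a$.\qed

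\subsection{Proof of Theorem~\ref{thm:cat}}

Put $L=\log(kd)$. Constants in this proof depend on $\eta$ and $C_0$. We may assume that $L$ is large, since otherwise we can try all subsets of $U_0$. If $\delta a<1$, a cluster through $s$ is the component of $s$ in $G[U_0]$. So assume $\delta\ge1/a$. Then $\log(1/\delta)\le\log a\le L$, and \eqref{eq:ld} gives $\eta\le1$ and $\log a\ge\eta L$. Lemma~\ref{lem:local} now yields $|U_0|\le e^{RL}$ for a constant $R$.

Define $\tau\ge0$ by $d=a^{1+\tau}$. Dividing \eqref{eq:ld} by $\log a$ gives
\begin{equation}\label{eq:delta}
\delta\le e^{-\eta L}(a/k)^\tau .
\end{equation}
Set $J=\lceil2(R+1)/\eta\rceil$ and $\zeta=\eta/(4J)$. Let $\rho=\log(k/a)/\log a$, so that $0\le\rho\le1/\eta$. By Dirichlet's approximation theorem, there is an integer $1\le h\le\lceil1/\zeta\rceil$ such that $h\rho$ is within $\zeta$ of an integer.

Fix a cluster $K\ni s$. We build a random set $S$ and a deterministic number $u$, starting from $S=U_0$ and $u=1$, by two kinds of steps.
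\begin{itemize}
\item \emph{Intersection:} draw a fresh uniform $w\in K$, and set $S\leftarrow S\cap N(w)$ and $u\leftarrow ua/k$.
\item \emph{Expansion:} set $S\leftarrow N(S)\cap U_0$ and $u\leftarrow ua$.
\end{itemize}
Repeat the following $h$ times: intersect once, then expand as long as $ua\le1$. Before each intersection we have $u>1/a$, so after each expansion we have $u>a/k$. At the end, $u=a^{-\theta}$, where $\theta$ is the fractional part of $h\rho$. If $\theta>\zeta$, then $\theta\ge1-\zeta$, and we expand once more. The number of steps is bounded by a constant, and the final value satisfies $a^{-\zeta}\le u\le a^\zeta$.

\paragraph{Nodes outside the cluster.} We claim that, from the first intersection on,
\begin{equation}\label{eq:rates}
\PP(v\in S)\le Ce^{-\eta L}u^{1+\tau}\quad(v\notin K),\qquad\PP(v\in S)\le Cu\quad(v\in K).
\end{equation}
The constant may grow by a bounded factor in each step. An intersection multiplies the probability of a node of $K$ by at most $2a/k$. By \eqref{eq:delta}, it multiplies that of any other node by at most $\delta a/k\le e^{-\eta L}(a/k)^{1+\tau}$. This establishes \eqref{eq:rates} at the first step and preserves it at later intersections.

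Consider an expansion from $u$ to $u'=ua$. A node of $U_0\setminus K$ has at most $d$ neighbors, of which at most $\delta a$ are in $K$. Its new probability is at most
\[
d\cdot Ce^{-\eta L}u^{1+\tau}+\delta a\cdot Cu=Ce^{-\eta L}(u')^{1+\tau}+C\delta u'\le2Ce^{-\eta L}(u')^{1+\tau},
\]
by \eqref{eq:delta} and $u'>a/k$. For a node of $K$, the new probability is at most $2Cu'+Ce^{-\eta L}(u')^{1+\tau}$. This is at most $3Cu'$ if $u'\le1$, and the claim is trivial if $u'>1$. This proves \eqref{eq:rates}. At the end, $u^{1+\tau}\le d^\zeta\le e^{\eta L/2}$, so $\PP(v\in S)\le Ce^{-\eta L/2}$ for every $v\notin K$.

\paragraph{Nodes inside the cluster.} For $T\subseteq K$, let $g=A_{K,K}\ones_T$. By (C1) and (C2),
\[
\norm g_1\ge a|T|,\qquad\norm g^2\le8a^2|T|^2/k+2C_0^2a|T| .
\]
By Cauchy--Schwarz, $|N(T)\cap K|\ge\norm g_1^2/\norm g^2\ge c\min(k,a|T|)$. If $|T|\ge ck/a$, the Paley--Zygmund inequality shows that a uniform $w\in K$ has $|N(w)\cap T|\ge a|T|/(2k)$ with probability bounded below by a constant. Apply these facts to $T=S\cap K$ at each step. With probability at least $c$, the bound $|S\cap K|\ge ck\min(u,1)$ then holds throughout. At the end, therefore, $\E|S\cap K|\ge cke^{-\zeta L}$.

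\paragraph{Amplification.} Let $I$ be the intersection of $J$ independent copies of the final set. By a union bound and by Jensen's inequality,
\[
\PP(I\not\subseteq K)\le e^{RL}\big(Ce^{-\eta L/2}\big)^J\le Ce^{-L},\qquad\E|I\cap K|=\sum_{v\in K}\PP(v\in S)^J\ge cke^{-\eta L/4}.
\]
Hence $\E\big[|I|\,\ones\{I\subseteq K\}\big]\ge k(ce^{-\eta L/4}-Ce^{-L})$. For large $L$ this exceeds $4\delta k$, since $\delta\le e^{-\eta L}$. So some choice of the $hJ$ nodes $w$ gives $I\subseteq K$ with $|I|>4\delta k$, and the closure of this set is $K$. The algorithm tries all $|U_0|^{hJ}$ choices and lists the closures.\qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

We have $p(k-1)=\gb\db\ge C\gb^{-2}$. In particular $\db\le k^{3/2}$, so $\log(k\db)=O(\log k)$ and Lemma~\ref{lem:random} applies. Also $q\le2\db/n$. The parameters of that lemma therefore satisfy
\[
\frac{\lambda^2}{\gamma^2}=O\Big(\frac1{\gb^3\db}\Big),\qquad\delta=O\Big(\frac k{n\gb}+\frac{\log k}{pk}\Big),\qquad\frac{\sigma^2}\gamma=O\Big(\frac k{n\gb^3}+\frac1{\gb^3\db}\Big).
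\]
All three quantities are $O(1/C)$. For large $C$, Theorem~\ref{thm:main} applies with $\sigma\le\sqrt\gamma$, so its running time is a fixed polynomial in $k\db$. If $\gb=\db^{-o(1)}$, then $\varepsilon=o(1)$, which gives the query bound.\qed

\subsection{Proof of Theorem~\ref{thm:ld}}

In both cases Lemma~\ref{lem:random} applies, and it remains to check \eqref{eq:ld}.

(a) Up to factors $n^{o(1)}$, we have $a=n^{\kappa-\alpha}$, $1/\delta=n^{\beta-\alpha}$, $k/a=n^\alpha$ and $1/\gamma=n^{\max(0,\,1-\beta-\kappa+\alpha)}$. Now $(\beta-\alpha)(\kappa-\alpha)>0$, and
\[
(\beta-\alpha)(\kappa-\alpha)-(1-\beta-\kappa+\alpha)\alpha=\kappa\beta-\alpha>0 .
\]
So \eqref{eq:ld} holds with some positive constant.

(b) Put $L=\log(k\db)$ and $x=\log(pk)\ge\eta L$. Here $\log(1/\delta)=x-O(\log L)$. Up to $O(L\log L)$, the difference $\log(1/\delta)\log a-\log(1/\gamma)\log(k/a)$ equals
\[
x^2-(\log\db-x)(\log k-x)=xL-\log k\,\log\db\ge\eta xL\ge\eta^2L^2 .
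\]
So \eqref{eq:ld} holds with constant $\eta^2/2$.\qed

\subsection{Proof of Theorem~\ref{thm:density}}

The expected number of outside nodes with two neighbors in $K$ is at most $(n-k)(kq)^2\le(k\db)^2/(n-k)=o(1)$. So with high probability there are none.

(a) For each neighbor $w$ of $s$, start from $\{s,w\}$ and repeatedly add any node with two neighbors in the current set. Abandon $w$ if the set exceeds $k$ nodes or contains a node of degree above $2\db$. List the resulting sets.

With high probability, the following holds for all $s\in K$. The degree of $s$ is at most $2\db$, and $Z=N(s)\cap K$ has at least $pk/2$ nodes. Given $Z$, the graph $G[Z]$ is an Erd\H{o}s--R\'enyi graph with $p|Z|\ge(C/2)\log k$, so it is connected. Every node of $K$ has at least two neighbors in $Z$. Therefore, for $w\in Z$, the process reaches all of $Z$ and then all of $K$, and it never leaves $K$.

(b) Put $q_0=k/n_0$ and $\Lambda=n_0/k^2\sim k^{\eta/2}$. In $G_0$, let $K$ be a uniformly random $k$-set. Pairs inside $K$ are edges with probability $p$, and pairs outside $K$ with probability $q_0$. Each outside node is joined, with probability $kq_0=1/\Lambda$, to one uniformly random node of $K$. All these choices are independent.

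\paragraph{The test.} Given a graph on $n_0$ nodes, attach to each node an independent Poisson number of new leaves, with mean $q(n-k)-q_0(n_0-k)\ge0$. With high probability this uses $O(n_0\db)=o(n)$ nodes. Add isolated nodes up to a total of $n$, and relabel at random. The isolated nodes need not be stored.

Suppose the input is $G_0$. The number of its edges leaving $K$ is binomial with success probability $1/\Lambda$, so it is within $o(1)$ of a Poisson variable in total variation. Thus, up to total variation $o(1)$, the nodes of $K$ in the enlarged graph have independent $\mathrm{Poisson}(q(n-k))$ numbers of outside neighbors, all distinct and uniformly placed. Since $kq=o(1)$, the same is true of the random edges in Definition~\ref{def:model}. An adversary can sample $G[K^c]$ from its conditional law in our construction. So the enlarged graph is within $o(1)$ in total variation of an instance of that model.

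Run the algorithm from each of the $n_0$ original nodes. Accept if it lists a set of $k$ original nodes with average internal degree at least $k^\eta/2$. Under $G_0$ the test accepts with high probability. Under $G_1$, a Chernoff bound and a union bound show that with high probability every $k$-set has average internal degree $O(\log k)$, because $kq_0\le1$. So the test rejects.

\paragraph{The low-degree bound.} Let $Y_e=(A_e-q_0)/\sqrt{q_0(1-q_0)}$. The products $Y^\Gamma=\prod_{e\in\Gamma}Y_e$ are orthonormal under $G_1$. The supremum therefore equals $1+\sum_\Gamma(\E Y^\Gamma)^2$. Here the expectation is under $G_0$, and $\Gamma$ ranges over nonempty sets of at most $D=k^{\eta/10}$ pairs.

Let $\Gamma$ have $v$ nodes and $b$ edges, and condition on $K$. Let $S$ be the set of nodes of $\Gamma$ in $K$. The conditional expectation of $Y^\Gamma$ depends only on $S$; call it $\psi(S)$. It vanishes if an edge of $\Gamma$ avoids $S$. Otherwise it factorizes as follows.
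\begin{itemize}
\item Each edge inside $S$ contributes a factor whose square is at most $2p^2/q_0\le4/\Lambda$.
\item At a node outside $S$ of degree $j$ in $\Gamma$, the $j$ edge indicators are mutually exclusive and have mean $q_0$. Hence $\E\prod(A_e-q_0)=(1-j)(-q_0)^j$. This factor vanishes for $j=1$. For $j\ge2$, its square after normalization is at most $(8q_0)^j\le n_0^{-1}(8/\sqrt\Lambda)^j$, since $n_0q_0^2=1/\Lambda$ and $q_0\le1/\sqrt\Lambda$.
\end{itemize}
It follows that $\psi(S)^2\le n_0^{|S|-v}(8/\sqrt\Lambda)^b$. A given $S$ has probability at most $(k/n_0)^{|S|}$, and $k^2\le n_0$. Summing over the $2^v\le4^b$ choices of $S$ gives
\[
(\E Y^\Gamma)^2\le n_0^{-v}\big(128/\sqrt\Lambda\big)^b .
\]
There are at most $n_0^v(2b)^{2b}$ sets $\Gamma$ with given $v\le2b$ and $b$. So
\[
\sum_\Gamma(\E Y^\Gamma)^2\le\sum_{b\ge1}2b\big(512D^2/\sqrt\Lambda\big)^b=o(1),
\]
because $D^2=k^{\eta/5}$ and $\sqrt\Lambda\sim k^{\eta/4}$.\qed

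\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lem:cost}}

Set the rows and columns of $X$ indexed by $K'$ to zero. The result is feasible. The edge term in \eqref{eq:sdp} falls by at most $mak$, since at most this many edges of $G[W]$ touch $K'$. The penalty falls by at least $a/40$ times the sum in the statement. By near-optimality, that sum is at most $40mk+k$.\qed

\subsection{Proof of Lemma~\ref{lem:corr}}

By (C1), $|E(K')|\ge ak/2-2a\cdot k/10=3ak/10$. Add $\frac12\ones_{K'}\ones_{K'}^\top$ to $X$. The penalty rises by at most $ak/40$. No edge term falls, and each edge of $E(K')$ with $X_{uv}\le1/2$ gains $1/2$. By near-optimality, there are at most $ak/10$ such edges. So at least $ak/5$ edges of $E(K')$ have $X_{uv}>1/2$.

Since $X_{K',K'}$ is positive semidefinite, (C2) gives
\[
\frac{ak}5\le\sum_{u,v\in K'}A_{uv}X_{uv}\le\frac{2a}k\sum_{u,v\in K'}X_{uv}+\lambda a\tr X_{K',K'} .
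\]
By Lemma~\ref{lem:cost}, the last term is at most $41\lambda mak\le ak/10$. The claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

Put $M_z=\sum_{u\in K'}X_{uz}$. There is $z\in K'$ with
\[
M_z\ge\frac k{40}+\frac k{1640m}\Big(X_{zz}+\frac{\norm{X_z}_1}k\Big).
\]
Indeed, summed over $z\in K'$, the left side is at least $k^2/20$ by Lemma~\ref{lem:corr}, and the right side is at most $k^2/20$ by Lemma~\ref{lem:cost}. Fix this $z$ and write $M=M_z$. Then
\[
M\ge k/40,\qquad\norm{X_z}_1\le1640mM,\qquad X_{zz}\le1640mM/k .
\]
Every node of $W$ has at most $ma$ neighbors in $U$, so the scores sum to at most $1640m^2aM$. Hence at most $3280m^2k$ nodes have score at least $aM/(2k)$, and all of them belong to $U(z)$.

Let $y\in\mathbb R^K$ equal $X_z$ on $K'$ and zero elsewhere. Since $X_{uz}^2\le X_{uu}X_{zz}$,
\[
\norm y^2\le41mk\,X_{zz}\le41\cdot1640\,m^2M\le(1640mM)^2/k .
\]
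As $X$ is nonnegative, the score of $v\in K\cap U$ is at least $(A_{K,K}y)_v$. By (C2), the vector $A_{K,K}y$ is within Euclidean distance $\lambda a\norm y$ of the constant vector with entries $\bar aM/k\ge aM/k$. So the number of its entries below $aM/(2k)$ is at most
\[
\frac{\lambda^2a^2\norm y^2}{(aM/2k)^2}\le(3280\lambda m)^2k .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:closure}}

Let $\Delta$ be the diagonal degree matrix of $G[K]$. Its entries are at least $a$. By (C2), the matrix $\Delta^{-1/2}A_{K,K}\Delta^{-1/2}$ is within $\lambda$ of a rank-one matrix, which gives the eigenvalue bound. With volumes measured in $G[K]$, the variational characterization of the spectral gap gives
\[
e(T,K\setminus T)\ge(1-\lambda)\frac{\vol(T)\vol(K\setminus T)}{\vol(K)} .
\]
Together with (C1) and $\lambda\le1/2$, this implies \eqref{eq:exp}.

By \eqref{eq:exp}, if $T\subsetneq K$ and $|T|>4\delta k$, then some node of $K\setminus T$ has more than $\delta a$ neighbors in $T$. So the closure of $S$ cannot stop before reaching $K$, and by (C3) it never leaves $K$. If $K_2\ne K$ is another cluster and $T=K\cap K_2$, such a node would violate (C3) for $K_2$. Hence $|T|\le4\delta k$.\qed

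\subsection{Proof of Lemma~\ref{lem:local}}

Let $Q$ be $1/d$ times the adjacency matrix of the subgraph induced by the nodes of degree at most $d$. It is symmetric and substochastic. Let $K\ni s$ be a cluster, and let $P$ be the transition matrix of the random walk on $G[K]$. The stationary probabilities of $P$ are at least $1/(2k)$, and $Q_{uv}\ge\gamma P_{uv}$ for $u,v\in K$. By Lemma~\ref{lem:closure}, every $v\in K$ satisfies
\[
(Q^t)_{sv}\ge\gamma^t(P^t)_{sv}\ge\gamma^t\Big(\frac1{2k}-\sqrt2\,\lambda^t\Big)\ge\frac{\gamma^t}{4k}.
\]
Start from $\ones_{\{s\}}$ and apply $Q$ a total of $t$ times. After each step, set to zero all entries below $\theta=\gamma^t/(8kt)$. Since $Q$ does not increase the $\ell_\infty$ norm, the final error is at most $t\theta=\gamma^t/(8k)$ in each entry. So the final support $U_0$ contains $K$. Since $Q$ does not increase the $\ell_1$ norm, each support has at most $1/\theta$ nodes. Each step therefore costs $O(d/\theta)$ queries.\qed

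\subsection{Proof of Lemma~\ref{lem:pure}}

We use Cheeger's inequality in the following standard form (Mohar, 1989). Let a graph on $S$ have maximum degree at most $3a$ and second Laplacian eigenvalue $\mu$. Every $Z$ with $|Z|\le|S|/2$ has $e(Z,S\setminus Z)\ge\mu|Z|/2$. Conversely, sweeping a vector orthogonal to $\ones$ with Rayleigh quotient $\mu'$ finds a nonempty such $Z$ with $e(Z,S\setminus Z)\le\sqrt{6a\mu'}\,|Z|$.

Put $\phi=1/(80B)$. In polynomial time we can thus either find a cut with at most $\phi a|Z|$ edges, or certify that every cut has at least $\phi^2a|Z|/24$ edges, where $Z$ is the smaller side. Split $S$ recursively until every part is certified.

Let $S=S_0\supset S_1\supset\dots\supset S^*$ follow, at each split, the side with more nodes of $K$. Split $j$ cuts at most $\phi a|S_j\setminus S_{j+1}|$ edges. So all these splits together cut at most $\phi aBk=ak/80$ edges. At most $ak/80$ edges of $G[K]$ touch $K\setminus S$. Hence $T_j=K\cap S_j$ satisfies $e(T_j,K\setminus T_j)\le ak/40$, and \eqref{eq:exp} shows that $|T_j|/k\notin[1/4,3/4]$. Since $|T_0|>3k/4$ and $|T_{j+1}|\ge|T_j|/2$, we get $|T_j|>3k/4$ for all $j$.

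Let $T=K\cap S^*$ and $Z=S^*\setminus K$. Then $\min(|Z|,|T|)\ge|Z|/(2B)$. The certificate for $S^*$ and (C3) give
\[
\frac{\phi^2a|Z|}{48B}\le e(Z,T)\le\delta a|Z| .
\]
So $Z$ is empty when $\delta<\delta_0=\phi^2/(48B)$.\qed

\subsection{Proof of Lemma~\ref{lem:random}}

Conditions (C1)--(C3) do not involve $G[K^c]$, and they survive the deletion of edges leaving $K$. So we may ignore the adversary. Condition (C1) follows from Chernoff bounds. For an integer $j\ge6kq$, the probability that some outside node has more than $j$ neighbors in $K$ is at most
\[
(n-k)\,kq\;\PP(\mathrm{Bin}(k,q)\ge j)\le k\db\,2^{-j}.
\]
So the largest such degree is $O(qk+\log(k\db))$, both in expectation and with probability $1-1/k$. This gives $\delta$.

For the norms we use Theorem 3.1 of Bandeira and van Handel (2016). It implies that a matrix with $k$ rows and entries $b_{ij}g_{ij}$, where $|b_{ij}|\le1$ and the $g_{ij}$ are independent standard Gaussians, has expected norm
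\[
O\Big(\max_i\norm{b_{i\cdot}}+\max_j\norm{b_{\cdot j}}+\sqrt{\log k}\Big).
\]
Let $Z$ have $k$ rows and independent Bernoulli entries. Symmetrization gives $\E\norm{Z-\E Z}\le\sqrt{2\pi}\,\E\norm{(Z_{ij}g_{ij})}$, and we apply the bound conditionally on $Z$. By Talagrand's inequality for convex Lipschitz functions, $\norm{Z-\E Z}$ is at most its mean plus $O(\sqrt{\log k})$ with probability $1-1/k$.

For $Z=A_{K,K^c}$, this gives $\norm{Z-\E Z}=O(\sqrt{\db})$. Since $\norm{\E Z}\le q\sqrt{kn}$, we obtain $\sigma$. For $Z$ equal to the upper triangle of $A_{K,K}$, it gives $\norm{A_{K,K}-p\ones\ones^\top}=O(\sqrt a)$. This also bounds $|\bar a-pk|$, and (C2) follows.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. \emph{FOCS}, 2006.

S.~Arora, S.~Khot, A.~Kolla, D.~Steurer, M.~Tulsiani, and N.~Vishnoi. Unique games on expanding constraint graphs are easy. \emph{STOC}, 2008.

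A.~Back de Luca, K.~Fountoulakis, and S.~Yang. Local graph clustering with noisy labels. arXiv:2310.08031, 2023.

A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability},}44, 2016.

A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige, and A.~Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{STOC}, 2010.

J.~B{\l}asiok, R.-D.~Buhai, P.~Kothari, and D.~Steurer. Semirandom planted clique and the restricted isometry property. \emph{FOCS}, 2024.

A.~Brouwer, A.~Cohen, and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

R.-D.~Buhai, P.~Kothari, and D.~Steurer. Algorithms approaching the threshold for semi-random planted clique. \emph{STOC}, 2023.

M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.

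A.~Dhawan, C.~Mao, and A.~Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{Journal of Computer and System Sciences}, 63, 2001.

K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng, and M.~Mahoney. Variational perspective on local graph clustering. \emph{Mathematical Programming}, 174, 2019.

D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

V.~Guruswami and H.-P.~Wang. Semirandom planted clique via 1-norm isometry property. arXiv:2506.17916, 2025.

W.~Ha, K.~Fountoulakis, and M.~Mahoney. Statistical guarantees for local graph clustering. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1906.04863.

R.~Kannan, S.~Vempala, and A.~Vetta. On clusterings: good, bad and spectral. \emph{Journal of the ACM}, 51, 2004.

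A.~Kolla, K.~Makarychev, and Y.~Makarychev. How to play unique games against a semi-random adversary. \emph{FOCS}, 2011.

D.~Kunisky, A.~Wein, and A.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

R.-H.~Li, Q.~Xu, Y.~Yang, and J.~Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.

T.~McKenzie, H.~Mehta, and L.~Trevisan. A new algorithm for the robust semi-random independent set problem. \emph{SODA}, 2020.

B.~Mohar. Isoperimetric numbers of graphs. \emph{Journal of Combinatorial Theory, Series B}, 47, 1989.

R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. \emph{STOC}, 1997.

T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.

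D.~Spielman and S.-H.~Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. \emph{SIAM Journal on Computing}, 42, 2013.

J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.

\emph{Sublinear time clustering: taming random walks in arbitrary noise}. Preprint, arXiv:2612.37239, 2026.

D.~Wang, K.~Fountoulakis, M.~Henzinger, M.~Mahoney, and S.~Rao. Capacity releasing diffusion for speed and locality. \emph{ICML}, 2017.

Z.~Wei and M.~Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

Z.~A.~Zhu, S.~Lattanzi, and V.~Mirrokni. A local algorithm for finding well-connected clusters. \emph{ICML}, 2013.
\endgroup

\end{document}
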